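# Which Selected Bits Are Universally Predictable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalised Solomonoff induction learns every recursive sub-pattern of a sequence, whatever the remaining bits may be. We ask what else it learns. Let the even bits of the data be a fixed target sequence and the odd bits be arbitrary. If the target is $K$-trivial, then the probability given to the correct even bit always tends to 1. For every other target there are odd bits on which this probability has limit inferior 0. The same dichotomy holds for online classification, even with i.i.d. inputs. We also determine exactly how many arbitrary bits the characterisation needs. If $\varphi(n)$ of them precede the $n$th target bit, for a recursive $\varphi$, then the targets learned are precisely the $K$-trivial ones if and only if $\sum_n2^{-\varphi(n)}<\infty$. When the sum diverges, some Turing complete target is learned.

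**Contents**

1. Introduction
2. Notation and Definitions
3. $\mathbf M_{norm}$ Predicts $K$-Trivial Patterns
4. $\mathbf M_{norm}$ Predicts No Other Targets When Free Bits Are Plentiful
5. $\mathbf M_{norm}$ Predicts a Complete Set When Free Bits Are Scarce
6. $\mathbf M_{norm}$ Is Fooled by Hints
7. Discussion

## 1 Introduction

Solomonoff induction [Sol64] forecasts the next bit of a sequence using the universal semi-measure $\mathbf M$. Often only some of the bits matter. In classification the data alternate between inputs and labels, and we want the labels to be predicted even if the inputs have no structure. Lattimore, Hutter and Gavane [LHG11] proved that the normalised predictor $\mathbf M_{norm}$ meets this demand for recursive rules. On the bits fixed by such a rule, its probability of error tends to zero.

Later work concerns the speed of convergence. Bauwens and Kuznetsov [BK26], building on [AK14], showed that the errors need not be summable, although their $\gamma$th powers are for each $\gamma>1$. Hou [Hou26] reports a bound on the squared errors, from a library of Milovanov, that is linear in the complexity of the rule. All of these results assume that the rule is recursive.

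Is that assumption necessary? Since $\mathbf M_{norm}$ is itself incomputable, it might learn much more. Fix any infinite binary sequence $A$ and consider the data

$$\alpha_1A_1\ \ \alpha_2A_2\ \ \alpha_3A_3\ \cdots\tag{1}$$

For which *targets* $A$ does $\mathbf M_{norm}$ learn the even bits, however the *free bits* $\alpha_n$ are chosen? The corresponding question for classification asks which concepts Solomonoff induction learns under every input distribution. We have not found either question in the literature.

Both have the same answer. A sequence $A$ is *$K$-trivial* if $K(A_1\cdots A_n)\le K(n)+O(1)$, where $K$ is prefix complexity. This countable class is central to algorithmic randomness. It contains incomputable sequences, but none that computes the halting problem [DHNS03, Nie05]. We show that $K$-trivial targets are always learned. On every other target, $\mathbf M_{norm}$ can be made to predict the wrong bit infinitely often, with confidence tending to 1. In classification this happens almost surely under a suitable i.i.d. input distribution.

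Very few free bits are needed to exclude the other targets. Suppose that $\varphi(n)$ of them appear before $A_n$. Our main result (Theorems 6, 7 and 9) is that, for recursive $\varphi$,

$$\text{the learned targets are exactly the }K\text{-trivial sequences}\iff\sum_n2^{-\varphi(n)}<\infty.\tag{2}$$

Thus $\log n+2\log\log n$ free bits confine $\mathbf M_{norm}$ to the $K$-trivial targets. With $\log n+\log\log n$ free bits it learns a target that computes the halting problem.

That $K$-trivial targets are learned follows quickly from the argument of [LHG11] and a theorem of Nies and Hirschfeldt. The work lies in the converse and its sharpness. The converse borrows the nested procedures of the decanter and golden run methods [DHNS03, Nie05], and is phrased as a game, as in [AK14, BS14]. Its new ingredient is the use of the free bits as a clock, which stops $\mathbf M$ from using the same mass for different predictions.

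## 2 Notation and Definitions

We mostly follow [LHG11]. Background may be found in [LV08, DH10].

**Strings.** Let $\mathcal B=\{0,1\}$. The empty string is $\epsilon$, the length of $x$ is $\ell(x)$, and $x\sqsubseteq y$ means that $x$ is a prefix of $y$. We write $x_{i:j}=x_i\cdots x_j$ and $x_{<n}=x_{1:n-1}$. Negating the last bit of $x$ gives $x^\neg$, so $A_{1:n}^\neg=A_{<n}\neg A_n$. Logarithms are binary. The symbols $\stackrel{\times}{\le}$, $\stackrel{\times}{\ge}$ and $\stackrel{\times}{=}$ hide positive constant factors.

**Complexity.** A *semi-measure* is a function $\nu:\mathcal B^*\to[0,1]$ with $\nu(x)\ge\nu(x0)+\nu(x1)$. Its sum over any prefix free set of extensions of $x$ is at most $\nu(x)$. A *semi-distribution* is a non-negative function on $\mathcal B^*$ with sum at most 1. A function is *enumerable* if it is recursively approximable from below.

Fix any enumerable semi-measure $\mathbf M$ and any enumerable semi-distribution $\mathbf m$ that dominate all others of their kind up to constant factors. Put

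$$\mathbf M_{norm}(b|x):=\frac{\mathbf M(xb)}{\mathbf M(x0)+\mathbf M(x1)}.$$

Let $0=\mathbf M_0\le\mathbf M_1\le\cdots$ be a recursive sequence of finitely supported rational semi-measures with limit $\mathbf M$. Similarly, $\mathbf m_s$ approximates $\mathbf m$ from below.

**Theorem 1** (see [LV08]).

1. $\mathbf M(x)\stackrel{\times}{\ge}\mathbf m(x)\stackrel{\times}{=}2^{-K(x)}$.
2. If $g$ is partial recursive, then $\mathbf m(g(x))\stackrel{\times}{\ge}\mathbf m(x)$ on its domain. In particular, $\mathbf m(x^\neg)\stackrel{\times}{=}\mathbf m(x)$.
3. On non-empty strings, the enumerable semi-measures are exactly the output distributions of randomised machines that print bits one at a time.

**Theorem 2** ([BK26, Remark 2.8 and Lemma 3.1]). For every $\omega\in\mathcal B^\infty$,

$$\sum_n\left(\frac{\mathbf m(\omega_{1:n})}{\mathbf M(\omega_{1:n})}\right)^2<\infty.$$

That the terms tend to zero is an earlier result of Lempp, Miller, Ng and Turetsky, quoted in [LHG11].

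**Theorem 3** (Nies and Hirschfeldt, see [Nie05]). If $Z$ is $K$-trivial, then $K(x)\le K^Z(x)+O(1)$. Equivalently, $P\stackrel{\times}{\le}\mathbf m$ for every semi-distribution $P$ that is enumerable with oracle $Z$.

**Schedules.** A *schedule* is a non-decreasing total recursive function $\varphi:\{1,2,\ldots\}\to\{0,1,\ldots\}$. For $y\in\mathcal B^n$ and $\alpha$ of length at least $\varphi(n)$, let

$$[\alpha,y]:=\alpha_{1:\varphi(1)}\,y_1\,\alpha_{\varphi(1)+1:\varphi(2)}\,y_2\cdots\alpha_{\varphi(n-1)+1:\varphi(n)}\,y_n.$$

The data in (1) correspond to $\varphi(n)=n$.

**Definition 4 (Learning).** The error of $\mathbf M_{norm}$ on the $n$th target bit is

$$e_n(\alpha,A):=\frac{\mathbf M[\alpha,A_{1:n}^\neg]}{\mathbf M[\alpha,A_{1:n}]+\mathbf M[\alpha,A_{1:n}^\neg]}.$$

The target $A$ is *$\varphi$-learned* if $e_n(\alpha,A)\to0$ for every $\alpha\in\mathcal B^\infty$.

For $y\in\mathcal B^n$ and $\ell(\tau)\le\varphi(n)$, let $\nu(\tau;y)$ be the sum of $\nu[\alpha,y]$ over all $\alpha\in\mathcal B^{\varphi(n)}$ extending $\tau$. The marginal $\mu(y):=\mathbf M(\epsilon;y)$, with $\mu(\epsilon):=\mathbf M(\epsilon)$, is an enumerable semi-measure. We define $\mu_s$ from $\mathbf M_s$ in the same way.

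## 3 $\mathbf M_{norm}$ Predicts $K$-Trivial Patterns

A *rule* is a partial function $f:\mathcal B^*\to\mathcal B\cup\{\epsilon\}$ that predicts the next bit, or abstains by returning $\epsilon$. Call $w$ a *first violation* of $f$ if $f$ is defined on all proper prefixes of $w$ and mispredicts the last bit of $w$ but no earlier bit. The set $V_f$ of first violations is prefix free.

**Lemma 5.** If $f$ is partial recursive in a $K$-trivial oracle and $g$ is partial recursive, then

$$\sum_{w\in V_f:\ g(w)=y}\mathbf M(w)\stackrel{\times}{\le}\mathbf m(y).$$

*Proof.* The set $V_f$ is prefix free and recursively enumerable in the oracle. So the left side is a semi-distribution in $y$, enumerable in the oracle, and Theorem 3 applies. ∎

For recursive $f$ this is the key step of [LHG11], and the rest of their argument carries over.

**Theorem 6.** Let $f$ be a rule that is partial recursive in a $K$-trivial oracle. Suppose $f(\omega_{<n})\in\{\omega_n,\epsilon\}$ for all $n$. Then

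$$\sum_{n:\ f(\omega_{<n})\ne\epsilon}\mathbf M_{norm}(\neg\omega_n|\omega_{<n})^2<\infty.$$

In particular, every $K$-trivial target is $\varphi$-learned for every schedule $\varphi$.

*Proof.* For each $n$ in the sum, $\omega_{1:n}^\neg\in V_f$. Lemma 5 with $g(w)=w^\neg$ gives

$$\mathbf M_{norm}(\neg\omega_n|\omega_{<n})\le\frac{\mathbf M(\omega_{1:n}^\neg)}{\mathbf M(\omega_{1:n})}\stackrel{\times}{\le}\frac{\mathbf m(\omega_{1:n})}{\mathbf M(\omega_{1:n})}.$$

Now apply Theorem 2. ∎

## 4 $\mathbf M_{norm}$ Predicts No Other Targets When Free Bits Are Plentiful

**Theorem 7.** Let $\varphi$ be a schedule with $\sum_n2^{-\varphi(n)}<\infty$. If $A$ is not $K$-trivial, then there is an $\alpha$ with $e_n(\alpha,A)\ge1/4097$ for infinitely many $n$.

Fix such $\varphi$ and $A$, put $C:=2^{12}$, and suppose that no such $\alpha$ exists. Then there are $\rho\in\mathcal B^*$ and $n_0\ge1$ such that

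$$\mathbf M[\alpha,A_{1:i}]>C\,\mathbf M[\alpha,A_{1:i}^\neg]\qquad\text{for all infinite }\alpha\sqsupseteq\rho\text{ and all }i>n_0.\tag{3}$$

Otherwise every finite string of free bits could be extended to cause an arbitrarily late error of at least $1/(C+1)$, and repeated extension would produce $\alpha$. This is the locking argument of [BB75]. Since $\varphi$ is unbounded, we may take $\varphi(n_0)\ge\ell(\rho)$.

The idea is to use (3) to inflate $\mathbf M$. We place weight along the current approximation to $A$. When the approximation changes, $\mathbf M$ must put $C$ times as much on the new branch. The free bits record when our weight was placed, so that these payments lie on disjoint branches. As $A$ is not $K$-trivial, the changes affect an unlimited amount of weight. Nesting the procedure then forces $\mathbf M$ to exceed 1.

**The game.** In round $t=1,2,\ldots$ we are shown a string $y^t$. The lengths $\ell(y^t)$ are strictly increasing and exceed $n_0$. We reply by *depositing* a non-negative rational weight on some string $[\alpha,y^t]$. A finite or infinite play is *legal* if it comes with functions $\nu_1\le\nu_2\le\cdots$, each a multiple of a semi-measure, such that:

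* **(L1)** For every $w$, the weight deposited before round $t$ on extensions of $w$ is at most $\nu_t(w)$.
* **(L2)** $\nu_t[\alpha,y^t_{1:i}]\ge C\,\nu_t[\alpha,(y^t_{1:i})^\neg]$ whenever $n_0<i\le\ell(y^t)$ and $\rho\sqsubseteq\alpha\in\mathcal B^{\varphi(i)}$.

Any subsequence of the rounds of a legal play is again a legal play. An infinite play is *convergent* if $t\mapsto y^t$ is recursive and, for each $n$, we have $A_{1:n}\sqsubseteq y^t$ for all large $t$. Round $t$ is *$(k,\tau,N)$-safe* if

$$\sum_{N<i\le\ell(y^t)}2^{\ell(\tau)-\varphi(i)}\le16^{-k}.\tag{4}$$

**Lemma 8.** Let $k\ge0$, $\tau\sqsupseteq\rho$ and $x\in\mathcal B^N$, where $N\ge n_0$ and $\varphi(N)\ge\ell(\tau)$. Let $\eta>0$ be rational. There is a strategy $S_k(\tau,x,\eta)$, recursive uniformly in its parameters, with the following properties in every legal play whose rounds are all $(k,\tau,N)$-safe and satisfy $x\sqsubseteq y^t$.

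* **(a)** Each deposit is at most $\eta$.
* **(b)** $\nu_t(\tau;x)\ge32^k(D_t-\eta)$, where $D_t$ is the total deposit in rounds $1,\ldots,t$.
* **(c)** If the play is convergent, then $D_t\to\infty$.

**Trials.** Before the proof we describe how $S_k$ is used once it is available. A *trial* has parameters $(k,\tau,G,\eta)$ with $0<\eta\le G$. When it starts, say in round $t_0$, it chooses as its *floor* the least $N\ge\ell(y^{t_0})$ with $\varphi(N)\ge\ell(\tau)$. For each $x\in\mathcal B^N$ it keeps a copy of $S_k(\tau,x,2^{-N-1}\eta)$, which sees only the rounds passed to it. In round $t\ge t_0$ the trial acts as follows.

1. If the round is not $(k,\tau,N)$-safe, it deposits nothing and ends in *failure*.
2. Otherwise it passes the round to the copy for $x=y^t_{1:N}$, or deposits nothing if $\ell(y^t)<N$.
3. If its total deposit has now reached $G$, it ends in *success*.

By (a), each of its deposits is at most $\eta$, and their sum is at most $2G$. Suppose it succeeds in round $t$, and let $X$ be the set of $x$ whose copies were used. Summing (b) gives

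$$\sum_{x\in X}\nu_t(\tau;x)\ge32^k(G-\eta/2)\ge32^kG/2.\tag{5}$$

A trial cannot run forever in a convergent legal play. If it did, the copy for $A_{1:N}$ would receive almost every round, and by (c) the deposits would exceed $G$.

*Proof of Lemma 8.* The strategy $S_0$ deposits $\eta$ on $[\tau0^\infty,y^t]$ in every round. Property (b) follows from (L1), and the others are clear. Now let $k\ge1$ and assume the lemma for $k-1$.

*The strategy.* Fix a recursive list of pairs $(n_j,a_j)$ such that each $a_j$ is a power of two, $a_j\le2^{-\varphi(n_j)}$, and

$$\sum_{j:\ n_j=n}a_j=\mathbf m(n)/16\qquad\text{for all }n\ge1.$$

Such a list is obtained by approximating $\mathbf m(n)/16$ from below by dyadic rationals and splitting the increments. Note that $\sum_ja_j\le1/16$. We identify each string $\sigma$ with the usual half-open dyadic interval of length $2^{-\ell(\sigma)}$ in $[0,1)$.

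The strategy runs consecutive *phases* with goals $g=\eta,2\eta,4\eta,\ldots$. A phase runs *jobs*, one at a time. In a round $t$ that begins with no job running, it does the following.

1. Find the least $j\le t$ such that $n_j\le\ell(y^t)$ and no job named $(j,y^t_{1:n_j})$ has been started in this phase. If there is none, deposit nothing in this round.
2. Otherwise start a job with this name and *size* $a_j$. Give it the leftmost dyadic interval $\sigma$ of length $a_j$ lying to the right of all intervals already used in this phase.
3. The job runs a trial with parameters $(k-1,\tau\sigma,ga_j,\eta a_j)$.

The phase ends as soon as its finished jobs have total size at least $1/4$.

The total size in a phase is at most $5/16$. The gap before each interval is shorter than that interval, so all the intervals fit in $[0,1)$. A phase deposits at most $2g\cdot5/16\le g$, and (a) holds.

*Failed jobs have total size at most $1/16$ in each phase.* If a job of size $a$ and floor $N'$ fails in round $t$, then

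$$\sum_{N'<i\le\ell(y^t)}2^{\ell(\tau)-\varphi(i)}>16^{-(k-1)}a.$$

By the choice of floors, these ranges of $i$ lie above $N$ and are disjoint for different jobs. The claim follows from (4).

*Proof of (c).* Suppose that some phase of a convergent play never ends. Each of its jobs ends. For every $j$, the job $(j,A_{1:n_j})$ is eventually started, because from some round on only the finitely many names $(j',A_{1:n_{j'}})$ with $j'<j$ can take precedence over it.

Let $P(z)$ be the total size of the jobs of this phase with names of the form $(j,z)$. The play is recursive, so $P$ is an enumerable semi-distribution. But $P(A_{1:n})\ge\mathbf m(n)/16$ for all $n$, which makes $A$ $K$-trivial. Hence every phase ends. Its successful jobs deposit at least $3g/16$, which proves (c).

*Proof of (b).* Consider a phase with goal $g$ that ends in round $T$. We show that

$$\nu_T(\tau;x)\ge4g\cdot32^k.\tag{6}$$

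This suffices, since $D_t\le\eta$ throughout the first phase and $D_t<4g$ throughout the phase with goal $2g$.

Put $y:=y^T$, and consider only the jobs of this phase. Those named $(j,z)$ with $z\sqsubseteq y$ have total size at most $1/16$, as there is at most one for each $j$. For any other job $J$, named $(j,z)$, let $i(J)$ be the least $i$ such that $y^t_i\ne y_i$ in some round $t$ from the start of $J$ to $T$. Then $N<i(J)\le n_j$.

For each $i$ arising in this way, let $t(i)$ be the last round before $T$ in which $y^t_i\ne y_i$. A job with $i(J)=i$ has started by round $t(i)$. The minimality of $i(J)$ therefore gives

$$y^{t(i)}_{1:i}=y_{1:i}^\neg.\tag{7}$$

An *$i$-cell* is a dyadic interval of length $2^{\ell(\tau)-\varphi(i)}$. Since $a_j\le2^{-\varphi(n_j)}$, the interval of $J$ lies inside one $i(J)$-cell. Call an $i$-cell *closed* if every job whose interval lies inside it has ended by round $t(i)$. Jobs run one at a time, from left to right. So at most one $i$-cell contains a job started by round $t(i)$ and yet is not closed. By (4), these exceptional cells have total length at most $1/16$ over all $i$.

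Call $J$ *good* if it succeeded, $i(J)$ is defined, and its $i(J)$-cell is closed. The good jobs have total size at least $1/4-3/16=1/16$.

For a good job $J$ with cell $\gamma$, let $u(J)$ be $[\tau\gamma,y_{1:i(J)}]$ with its last bit deleted. Let $U$ be the set of those $u(J)$ that have no other as a proper prefix. Take $u\in U$, with position $i$ and cell $\gamma$, and put $b:=y_i$. Using (L2) in rounds $T$ and $t(i)$, together with (7),

$$\nu_T(ub)\ge C\nu_T(u\neg b)\ge C\nu_{t(i)}(u\neg b),\qquad \nu_T(u\neg b)\ge\nu_{t(i)}(u\neg b)\ge C\nu_{t(i)}(ub).$$

Hence

$$\nu_T(u)\ge C\left(\nu_{t(i)}(u0)+\nu_{t(i)}(u1)\right).\tag{8}$$

Let $J$ be any good job with $u\sqsubseteq u(J)$. Its interval lies in the closed cell $\gamma$, so it ended by round $t(i)$. Every $y^t$ shown during $J$ begins with $y_{<i}$, and the floor of $J$ is at least $i$. So every string $[\alpha,x']$ counted in the bound (5) for $J$ extends $u0$ or $u1$.

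The strings counted for one job have equal length. Those counted for different jobs are incomparable, because the jobs have disjoint intervals. The bracket in (8) is therefore at least $32^{k-1}g/2$ times the total size of the good jobs with $u\sqsubseteq u(J)$.

Finally, $U$ is prefix free, and each of its members extends a string counted in $\nu_T(\tau;x)$. Thus

$$\nu_T(\tau;x)\ge\sum_{u\in U}\nu_T(u)\ge C\cdot\frac{32^{k-1}g}{2}\cdot\frac1{16}=4g\cdot32^k,$$

which is (6). ∎

*Proof of Theorem 7.* For each $k\ge2$ we generate a legal play, uniformly in $k$. Put $s_0:=0$. In round $t$, search for $s_t>s_{t-1}$ and a string $y^t\sqsupseteq A_{1:n_0}$ of length $n_0+t$ such that (L1) and (L2) hold with $\nu_t:=20^k\mathbf M_{s_t}$. If the search never ends, the play stalls. Deposits are made by running trials with parameters $(k,\rho,1,1)$, one after another, and the play stops at the first success.

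Failed trials violate (4) on disjoint ranges of $i$. So at most $16^k2^{\ell(\rho)}\sum_i2^{-\varphi(i)}$ trials fail, and the total deposit is $O(16^k)$. Let $W_k(w)$ be the weight ever deposited on extensions of $w$. Then $\sum_kk^{-2}16^{-k}W_k$ is a constant multiple of an enumerable semi-measure. Hence $W_k\stackrel{\times}{\le}k^216^k\mathbf M$, with a constant independent of $k$. Fix $k\ge2$ so large that $W_k<20^k\mathbf M$ everywhere.

This play never stalls. Indeed, (L1) and (L2) impose finitely many non-trivial inequalities in each round. For $y^t=A_{1:n_0+t}$ they hold strictly in the limit $s\to\infty$, by (3) and the choice of $k$.

If the play is infinite, then it is convergent. To see this, fix $n$. By (3), for all large $s$ we have $\mathbf M_s[\rho0^\infty,A_{1:i}]>\mathbf M_s[\rho0^\infty,A_{1:i}^\neg]$ whenever $n_0<i\le n$. Then (L2) prevents $y^t$ from first differing from $A$ at any such $i$.

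So every trial ends. Only finitely many fail, so one succeeds, and (5) gives $20^k\ge\nu_t(\epsilon)\ge32^k/2$. This is false for $k\ge2$. ∎

## 5 $\mathbf M_{norm}$ Predicts a Complete Set When Free Bits Are Scarce

The next theorem shows that the hypothesis of Theorem 7 cannot be weakened, and completes the proof of (2).

**Theorem 9.** Let $\varphi$ be a schedule with $\sum_n2^{-\varphi(n)}=\infty$. Then the characteristic sequence of some Turing complete recursively enumerable set is $\varphi$-learned.

We split the target into blocks. Each block has a small reserve of mass, spread evenly over the free bits, which passes a target bit only after that bit has been decided. The same reserve therefore serves the whole block. Divergence of the sum lets us make the block so long that $\mathbf M$ cannot force all its bits to be decided.

*Proof.* Choose recursively $0=N_0<N_1<\cdots$, with blocks $I_j:=(N_{j-1},N_j]$, so that

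$$\theta(n):=2^{-2j-N_{j-1}-\varphi(n)}\quad(n\in I_j)\qquad\text{satisfies}\qquad\sum_{n\in I_j}\theta(n)>2^j.$$

On $I_j$ the function $\theta$ is non-increasing and at most $4^{-j}$.

*Construction.* Start with $A^0=0^\infty$ and all positions undecided. At stage $s\ge1$, treat the blocks $I_1,I_2,\ldots$ in order, as follows.

1. Let $p$ be the least undecided position in $I_j$, and let $x$ be the current first $p-1$ bits.
2. If $\mu_s(x0)\le\theta(p)$, move to the next block.
3. Otherwise declare $p$ decided. Set bit $p$ to 1 if $\mu_s(x1)\le2^{-j}\theta(p)$, and leave it at 0 if not. Call $x$ followed by the other bit the *rejected string*. Return to step 1.

Within a block, bits are decided permanently and in increasing order, so its rejected strings form a prefix free set. The string rejected at $p$ has $\mu$-mass greater than $2^{-j}\theta(p)$, and greater than $\theta(p)$ if the bit was set to 1. Hence no block ever runs out of undecided positions, and

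$$\sum_{p\in I_j\text{ set to }1}\theta(p)\le1.\tag{9}$$

Only finitely many blocks act at each stage, because $\mu_s$ has finite support. Let $A^s$ be the sequence after stage $s$. The limit $A$ is recursively enumerable. If $p$ is the least undecided position of a block after stage $s\ge0$, then

$$\mu_s(A^s_{1:p})\le\theta(p).\tag{10}$$

*Completeness.* By (10), $\mu(A_{1:N_j})\le4^{-j}$. Since $\mu(y)\ge\mathbf M[0^\infty,y]\stackrel{\times}{\ge}\mathbf m(y)$, we get $K(A_{1:N_j})\ge2j-O(1)$. In particular, $A$ is not $K$-trivial. Completeness follows by a standard argument. If the $j$th program halts after exactly $s$ steps, then $K(A^s_{1:N_j})\le K(j)+O(1)$, so for large $j$ we have $A^s_{1:N_j}\ne A_{1:N_j}$. With oracle $A$ we can find a stage at which these bits have settled, and that stage bounds the halting time.

*The mass of wrong predictions.* The *exits* of $A^s$ are the strings $(A^s_{1:n})^\neg$. They form a prefix free set, so their total $\mu_s$-mass $E_s$ is at most 1. Let $\beta(z):=\theta(\ell(z))$ if $z$ ends in 0, and $\beta(z):=0$ otherwise. Define

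$$q_s(z):=\max\{(\mu_t(z)-\beta(z))^+:\ t\le s,\ z\text{ is an exit of }A^t\},\qquad Q_s:=\sum_zq_s(z),$$

where $r^+=\max(r,0)$ and an empty maximum is 0. We claim that $Q_s\le3$.

Compare stages $s-1$ and $s$. A common exit of $A^{s-1}$ and $A^s$ raises $Q$ by no more than it raises $E$. So $Q-E$ can increase only if $A^s\ne A^{s-1}$. In that case let $p\in I_j$ be the first position that changes, and put $x:=A^s_{<p}$.

The exits that disappear are $x1$ and proper extensions of $x0$. Their total mass is at most $\mu_{s-1}(x1)+\mu_{s-1}(x0)$. Each new exit $z$ adds $\mu_s(z)$ to $E$ and at most that much to $Q$. The new exit $x0$ adds at most $\mu_s(x0)-\theta(p)$ to $Q$. So $Q-E$ increases by at most

$$\mu_{s-1}(x1)+\mu_{s-1}(x0)-\theta(p)\ \le\ 2^{-j}\theta(p)+\big(\theta(p')-\theta(p)\big),$$

where $p'\le p$ is the least undecided position of $I_j$ after stage $s-1$. Here we used step 3 and (10).

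Sum this over the stages whose first change lies in $I_j$. The first terms total at most $2^{-j}$, by (9). The intervals $[p',p]$ are disjoint, so the differences total at most $4^{-j}$. Hence $Q_s\le1+\sum_j(2^{-j}+4^{-j})\le3$, as claimed.

Now define

$$P[\alpha,z]:=\sup\{(\mathbf M_t[\alpha,z]-\beta(z))^+:\ z\text{ is an exit of }A^t\},$$

with $P=0$ on all other strings. This function is enumerable. For fixed $z$ and $t\le s$, the maxima for all $\alpha\in\mathcal B^{\varphi(\ell(z))}$ are attained at the last eligible $t$. Also $(r-\beta)^++(r'-\beta)^+\le(r+r'-\beta)^+$ for $r,r',\beta\ge0$. So these maxima sum to at most $q_s(z)$. Therefore $P/3$ is a semi-distribution, and $P\stackrel{\times}{\le}\mathbf m$.

Each $A_{1:n}^\neg$ is an exit at all late stages, and it ends in 0 exactly when $A_n=1$. Thus

$$\mathbf M[\alpha,A_{1:n}^\neg]\stackrel{\times}{\le}\mathbf m[\alpha,A_{1:n}]+A_n\theta(n).\tag{11}$$

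*The reserve.* Consider a machine that chooses $j$ with probability $2^{-j}$. It uses fair coins for the free bits and for the first $N_{j-1}$ target bits. It prints each target bit in $I_j$ once that bit has been decided. If $n\in I_j$ and $A_n=1$, then all positions of $I_j$ up to $n$ are eventually decided, so

$$\mathbf M[\alpha,A_{1:n}]\stackrel{\times}{\ge}2^{-j-N_{j-1}-\varphi(n)}=2^j\theta(n).$$

Together with (11) this gives, for all $n\in I_j$,

$$e_n(\alpha,A)\stackrel{\times}{\le}\frac{\mathbf m[\alpha,A_{1:n}]}{\mathbf M[\alpha,A_{1:n}]}+2^{-j}.$$

The right side tends to zero by Theorem 2. ∎

## 6 $\mathbf M_{norm}$ Is Fooled by Hints

In the two settings of the introduction, the failure in Theorem 7 is as severe as possible.

**Theorem 10.** Let $\varphi(n)=n$. If $A$ is not $K$-trivial, then $\limsup_ne_n(\alpha,A)=1$ for some $\alpha$.

For classification, regard $A$ as the concept that gives label $A_n$ to input $n\ge1$. Inputs $X_1,X_2,\ldots$ produce the data $1^{X_1}0A_{X_1}\,1^{X_2}0A_{X_2}\cdots$. Let $c_t$ be the probability that $\mathbf M_{norm}$ gives to the correct $t$th label.

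**Theorem 11.** If $A$ is $K$-trivial, then $c_t\to1$ on every input sequence. Otherwise there is a distribution on the positive integers such that, for i.i.d. inputs from it, $\liminf_tc_t=0$ almost surely.

Both proofs supply a hint that reveals the label for a long time and then lies. They rest on a characterisation of $K$-triviality that complements Theorem 2. That theorem says that $\mathbf M/\mathbf m$ tends to infinity along every sequence. One step off the sequence, the ratio is bounded exactly in the $K$-trivial case.

**Lemma 12.** $A$ is $K$-trivial if and only if $\mathbf M(A_{1:n}^\neg)\stackrel{\times}{\le}\mathbf m(A_{1:n})$.

*Proof.* If $A$ is $K$-trivial, apply Lemma 5 with $f(x)=A_{\ell(x)+1}$ and $g(w)=w^\neg$.

Conversely, assume the inequality and take $\varphi(n)=n$. Since $\mu\stackrel{\times}{\le}\mathbf M$, there is an integer $d$ with $\mu(z)<d\,\mathbf m(z)$ for all $z=A_{1:n}^\neg$. For arbitrary $z$ put

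$$P[\alpha,z]:=\sup\{\mathbf M_s[\alpha,z]:\ \mu_s(z)\le d\,\mathbf m_s(z)\}.$$

For fixed $z$ these values sum to at most $d\,\mathbf m(z)$, so $P/d$ is an enumerable semi-distribution. For $z=A_{1:n}^\neg$ all large $s$ qualify, so

$$\mathbf M[\alpha,z]=P[\alpha,z]\stackrel{\times}{\le}\mathbf m[\alpha,A_{1:n}].$$

By Theorem 2, $A$ is $\varphi$-learned. By Theorem 7, it is $K$-trivial. ∎

*Proof of Theorem 10.* Suppose the first $N$ free bits have been fixed as $\sigma$. The constants below may depend on $\sigma$, but not on $n$. For $n>N$, let $z:=A_{1:n}^\neg$ and $\alpha:=\sigma z_{N+1:n}$.

A machine can draw $y$ from $\mathbf M$ and print $[\sigma y_{N+1}y_{N+2}\cdots,\,y]$ as the bits of $y$ arrive. Hence $\mathbf M[\alpha,z]\stackrel{\times}{\ge}\mathbf M(z)$.

On the other hand, $[\alpha,A_{1:n}]$ is a first violation of the recursive rule that each target bit after the $N$th repeats the bit before it. Its even bits are $A_{1:n}$, so Lemma 5 gives $\mathbf M[\alpha,A_{1:n}]\stackrel{\times}{\le}\mathbf m(A_{1:n})$. Therefore

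$$1-e_n(\alpha,A)\stackrel{\times}{\le}\mathbf m(A_{1:n})/\mathbf M(A_{1:n}^\neg).$$

By Lemma 12, some $n>N$ makes the left side less than $2^{-N}$. Replace $\sigma$ by $\alpha$ and repeat. ∎

*Proof of Theorem 11.* The first claim is a case of Theorem 6. For the second, the hint about an input will be the time of its first appearance.

Let $R_1,R_2,\ldots$ be i.i.d., equal to $i$ with probability $2^{-i^2}$ for $i\ge4$, and equal to 0 otherwise. Given hints $h\in\mathcal B^\infty$, put $X_t:=n$ if $R_t=2n+h_n$ with $n\ge2$, and $X_t:=1$ otherwise. These inputs are i.i.d. We construct $h$ by finite extensions.

Let $T_i$ be the first $t$ with $R_t=i$, and let $L_i:=2^{i(i+1)}$. A union bound gives $\Pr(T_i\le L_{i-1})\le2^{-i}$, and Markov's inequality gives $\Pr(T_i>L_i)\le2^{-i}$. So for $N\ge1$ the event

$$F_N:=\{L_{i-1}<T_i\le L_i\text{ for all }i\ge2N+2\}$$

has probability at least $1-4^{-N}$. On $F_N$ the inputs $N+1,N+2,\ldots$ first appear in that order, and $R_t\le2n+1$ up to the first appearance of any input $n>N$.

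Define a recursive rule $f_N$ as follows. When an input $n>N$ first appears, as the $t$th example, it predicts label 0 if $t\le L_{2n}$ and label 1 otherwise. Elsewhere it abstains. On $F_N$ its prediction for input $n$ is $h_n$.

Suppose $h_{1:N}=\sigma$ has been fixed, starting with $\sigma=0$. For $n>N$, put $z:=A_{1:n}^\neg$ and consider hints extending $\sigma z_{N+1:n}$. Let $p(v)$ be the probability that $F_N$ holds and that $v$ is the data preceding the first label of input $n$. This does not depend on the later bits of $h$. The constants below do not depend on $n$ or $v$.

Consider a machine that draws the $R_t$, independently draws $y$ from $\mathbf M$, and prints the data for the concept $y$ with hints $\sigma y_{N+1}y_{N+2}\cdots$. It waits for bits of $y$ only when it needs them. If $z\sqsubseteq y$ and the event defining $p(v)$ occurs, then it prints $v\neg A_n$. Hence

$$\mathbf M(v\neg A_n)\stackrel{\times}{\ge}p(v)\,\mathbf M(z).\tag{12}$$

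If $p(v)>0$, then $vA_n$ is a first violation of $f_N$. It ends with the example $n$ and contains the labels of $N+1,\ldots,n$. So a fixed program that knows $A_{1:N}$ computes $A_{1:n}$ from it. By Lemma 5,

$$\sum_{v:\ p(v)>0}\mathbf M(vA_n)\stackrel{\times}{\le}\mathbf m(A_{1:n}).\tag{13}$$

At the first appearance of input $n$, the expected probability given to the correct label is at most

$$4^{-N}+\sum_{v:\ p(v)>0}p(v)\frac{\mathbf M(vA_n)}{\mathbf M(v\neg A_n)}.$$

By (12) and (13), the sum is $O\big(\mathbf m(A_{1:n})/\mathbf M(A_{1:n}^\neg)\big)$. By Lemma 12, some $n>N$ makes it at most $4^{-N}$. Fix $h_{1:n}:=\sigma z_{N+1:n}$ and repeat with $n$ in place of $N$.

The expectations at the chosen inputs have a finite sum. So $c_t$ almost surely tends to zero along the first appearances of these inputs. ∎

## 7 Discussion

**Summary.** For a sequence $A$, the following are equivalent.

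1. $A$ is $K$-trivial.
2. $A$ is $\varphi$-learned for some schedule with $\sum_n2^{-\varphi(n)}<\infty$.
3. $A$ is $\varphi$-learned for every schedule.
4. For every choice of odd bits in (1), predicting the more probable bit under $\mathbf M$ makes finitely many mistakes on the even bits.
5. Under every i.i.d. input distribution, the same predictor almost surely makes finitely many mistakes on the concept $A$.

No schedule with a divergent sum can be admitted in the second item. All of this holds for every choice of universal semi-measure.

**Consequences.** Theorem 10 can be read as a statement about spurious features. Its free bits agree with the labels except at positions that can be spaced as far apart as we like. Solomonoff induction eventually stops being misled by any such feature if the target is $K$-trivial. For every other target, some such feature misleads it infinitely often. The equivalences also describe the $K$-trivial sequences through prediction alone, with no reference to description length or to oracles.

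**Open Questions.**

1. For general schedules with a convergent sum, we have proved only that errors of at least $1/4097$ recur. Can they be made to approach 1, as in Theorem 10?
2. Is there a description, in terms of complexity, of the $\varphi$-learned targets when the sum diverges?
3. Which concepts are learned if the inputs are promised to lie in a given, possibly incomputable, set?

## A Table of Notation

| Symbol | Description |
|---|---|
| $A$, $\alpha$ | The target and the free bits |
| $\varphi(n)$ | The number of free bits before the $n$th target bit |
| $[\alpha,y]$ | The target string $y$ interleaved with the free bits $\alpha$ |
| $x^\neg$ | The string $x$ with its last bit negated |
| $\mathbf M$, $\mathbf M_s$, $\mathbf M_{norm}$ | The universal semi-measure, its approximations and its normalisation |
| $\mathbf m$, $K$ | The universal semi-distribution and prefix complexity |
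| $\nu(\tau;y)$ | The mass of targets $y$ with free bits extending $\tau$ |
| $\mu$, $\mu_s$ | The marginals of $\mathbf M$ and $\mathbf M_s$ on the target bits |
| $e_n(\alpha,A)$ | The error of $\mathbf M_{norm}$ on the $n$th target bit |
| $V_f$ | The first violations of the rule $f$ |
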